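# When Can Per-Request Caching Match Centralised Placement? A Geometric Dichotomy for Large Caches with Coverage Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines when per-request caching policies can match centralised placement in networks with overlapping coverage. Stations know the network layout and share a random seed. They have no prior information on popularity, and they exchange data only through users whom they cover together. Objects have equal size, range and station density are bounded, and the request sequence is arbitrary but independent of the seed.

For planar networks we construct a multi-LRU policy with memory $K$ whose expected number of misses on $T$ requests is at most $(1+\varepsilon)M^*+AL^*+Te^{-\varepsilon^2K/8}$. Here $M^*$ and $L^*$ count the misses and loads of any centralised schedule that knows the future and has memory at most $(1-\varepsilon)K$. The constant $A$ depends only on $\varepsilon$ and the density. With equal and sufficiently large memories, the policy comes within any fixed margin of the best static hit probability after $O(K)$ requests per station.

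The same holds in every uniformly locally amenable space. In every other space there is a range at which, for large caches and coverage number $m$, a fraction of the centralised hit probability exceeding $1-(1-1/m)^m$ by a given margin cannot be guaranteed with constants independent of the network size. That fraction is approached in every space. Our constants are large, so the results describe what is possible and do not give a deployable protocol.

## 1. Introduction

Storing content at the wireless edge relieves the backhaul, but each station holds only a small part of the catalogue. Dense deployments offer a remedy. A user who is covered by several stations can draw on all their memories, provided that the inventories complement each other. Because coverage areas form chains, the best inventory of one station can depend on decisions taken far away.

A controller that knows the demand can resolve these dependencies. Giovanidis and Avranas [1] proposed to do without one. In their *spatial multi-LRU* policies, stations learn about each other only through the requests of shared users. Their simulations show a large gain over isolated LRU caches and a remaining gap to centralised placement, which they attribute to missing information. They also find that the better insertion rule depends on the traffic, and they leave open the effect of temporal and spatial locality.

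The question behind these observations is *whether the gap is a necessary cost of acting per request*. Can one such policy approach the centralised optimum for all traffic, at a speed that does not deteriorate as the network grows? We show that, for large caches, the answer is decided by one geometric property of the space in which the stations lie. The plane has this property.

### 1.1 Related Research

With known demand, Shanmugam et al. [2] show that optimal uncoded placement is NP-hard. They obtain a fraction $1-(1-1/m)^m$ of the optimum when each user sees at most $m$ caches. Pintér and Stangl [3] give an exact algorithm for few caches, in which each object chooses a subset of the stations. We use the same representation locally. Chattopadhyay et al. [4] reach the optimum asymptotically under stationary traffic, by Gibbs sampling with communication between neighbours.

Among per-request policies, Leonardi and Neglia [5] obtain local optimality for a lazy variant of q-LRU. Neglia et al. [6] obtain global optimality for qLRU-$\Delta$ as $q\to0$, which is the result closest in aim to ours. It assumes stationary Poisson traffic and rests on the characteristic time and exponentialisation approximations.

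For arbitrary requests, Paschos et al. [7] achieve sublinear regret with coded, fractional placement. For uncoded objects, Paria and Sinha [8] give a centralised policy whose efficient version loses a constant factor. Li et al. [9] give a distributed policy with factor $1-1/e$ for networks of paths. These regret bounds compare with a static placement.

Comparison with a changing cache of smaller size goes back to Sleator and Tarjan [10]. Blum et al. [11] combine it with learning guarantees for a single cache. Awerbuch et al. [12] reduce distributed paging to single-object problems, with polylogarithmic losses. The method of Bhattacharya et al. [13] needs only a factor $1+\varepsilon$ in capacity, but it solves a fractional problem, which here corresponds to coded placement. We know of no published per-request policy for uncoded objects that approaches the centralised optimum on arbitrary traffic with constants independent of the network size.

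### 1.2 Contributions

All results concern equal-size objects, bounded range and density, and requests that do not depend on the policy's random seed.

- We introduce *multi-LRU-Avg*, in which every cache runs ordinary LRU and each request acts on at most one cache (Sec. 2 and 4). In the plane, and in every *uniformly locally amenable* (ULA) space, it satisfies the miss bound stated in the abstract (Theorem 1). No Che-type approximation is used.

- For large caches of equal size, it approaches the hit probability of every centralised schedule whose loads are sufficiently rare (Corollary 1). Each station keeps records for $O(K)$ objects, whatever the size of the catalogue or of the network.

- Every space that is not ULA contains bounded-range networks in which no per-request policy, however much it computes, guarantees appreciably more than the fraction $1-(1-1/m)^m$ with size-independent constants (Theorem 2).

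- A second policy approaches that fraction in every network, for large caches (Theorem 3). Hence only two values of the optimal guarantee occur (Corollary 2).

## 2. Caching with and without a Coordinator

We compare two classes, adapted from the classification in [1].

**(I) POQ (policies with per-request updates).** Each station has a private state, consisting of its inventory and some metadata. When a request arrives, the covering stations may read each other's states through the user and change their own. All other stations stay idle. Only the requested object may be inserted.

We allow a policy to know the fixed station layout, which [1] does not assume. It may also use a common random seed, drawn before operation starts. One may think of the seed as an ideal hash function of object names.

**(II) Centralised schedules.** A schedule knows the whole request sequence in advance and may load any object anywhere at any time. This class contains the optimal static placement and all policies that prefetch from popularity estimates.

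### 2.1 Spatial multi-LRU with averaging

After a miss, multi-LRU-One inserts the object at the closest covering station, and multi-LRU-All inserts it at all covering stations [1]. Our policy keeps the LRU lists and changes the rule that selects the cache.

A *pattern* is a set of nearby stations that might hold an object. For each recently seen object, a station keeps probability distributions over patterns, which we call *tables*. The covering stations average their tables at each request and draw a pattern. If this pattern contains a covering station, that station performs the LRU action.

Patterns that fail to cover users lose weight. A station whose memory is under pressure lowers the weight of the patterns that contain it. Since the traffic decides who can communicate, the tables need never agree across the network. The proof relies only on their agreement among the stations that serve the current request.

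## 3. Network Model

### 3.1 Wireless multi-coverage

Let $\mathcal X$ be a metric space of *sites*, in which every closed ball of radius $r$ has at most $\mathrm{vol}(r)<\infty$ points. A *network of density $N$ and range $R$* is a finite ordered set of stations, each attached to a site, with at most $N$ stations per site. A *covering set* is a non-empty set of stations whose sites are pairwise within distance $R$.

For a planar network with coverage radius at most $R_b$, divide the plane into square tiles of side $2R_b$. Take $\mathcal X=\mathbb Z^2$ with the maximum norm, $R=1$, and $N$ equal to the largest number of stations in a tile. This includes lattices and finite windows of Poisson deployments. Within the radius $R_b$, coverage may have any shape and may change between requests. Uncovered users are omitted.

### 3.2 The geometric condition

For finite $V\subseteq\mathcal X$, let $G_r(V)$ be the graph joining distinct sites of $V$ at distance at most $r$. The following notion is due to Brodzki et al. [14].

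**Definition.** The space $\mathcal X$ is *ULA* if for all $r,h>0$ there is $s$ with the following property. Every non-empty finite $V\subseteq\mathcal X$ has a non-empty subset $V'$, with $|V'|\le s$, that is joined to $V\setminus V'$ by at most $h|V'|$ edges of $G_r(V)$.

Every $\mathbb Z^d$ is ULA. Indeed, a randomly shifted grid of large cubes cuts only a small fraction of the edges, so the sites of $V$ in some cube form a suitable $V'$. A space containing arbitrarily large bounded-degree expanders, with edges of bounded length, is not ULA.

### 3.3 Traffic and performance measures

The traffic is any sequence $(j_t,S_t)$, $t=1,\dots,T$, of objects and covering sets, fixed independently of the seed. All caches start empty. A request is a *hit* if its object is held by a station of $S_t$ when it arrives.

A POQ policy has memory $K$ per station. Its cost $C$ is the number of requests that miss or cause an insertion. Its number of misses is $M\le C$, and its hit probability is $P_{hit}=1-\mathbb E[M]/T$.

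A schedule with memory $H$ holds a set $\Xi_i^*(t)$ of at most $H$ objects at station $i$ when request $t$ arrives, with $\Xi_i^*(0)=\emptyset$. It has $M^*$ misses, hit probability $P^*_{hit}=1-M^*/T$, and
$$L^*=\sum_{t,i}|\Xi_i^*(t)\setminus\Xi_i^*(t-1)|$$
loads.

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $N,\ R$ | density and range |
| $m$ | bound on the coverage number (Sec. 5) |
| $K,\ H$ | memory of the policy and of the schedule |
| $C,\ M$ | cost and misses of the policy |
| $M^*,\ L^*$ | misses and loads of the schedule |
| $\Omega,\ w_\Omega,\ B_\Omega$ | a territory, its weight and its block (Sec. 4) |
| $b$ | bound on the size of a block |

## 4. Near-Optimality in ULA Spaces

**Theorem 1.** *Let $\mathcal X$ be ULA, and fix $R$, $N$ and $\varepsilon\in(0,1)$. There is a constant $A$ with the following property. In every network of range $R$ and density $N$, and for every $K$, multi-LRU-Avg satisfies*
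$$\mathbb E[C]\le(1+\varepsilon)M^*+AL^*+Te^{-\varepsilon^2K/8}\tag{1}$$
*for every request sequence and every schedule with memory $H\le(1-\varepsilon)K$. Apart from the seed and the layout, each station stores $O(K)$ object names and real numbers. Both constants depend only on $\mathcal X,R,N,\varepsilon$. In the plane, $A=O(N^3\varepsilon^{-8})$.*

**Corollary 1.** *If also $\varepsilon\le1/2$ and $K\ge8\varepsilon^{-2}\ln(1/\varepsilon)$, then for every schedule with the same memory $K$,*
$$P_{hit}\ge P^*_{hit}-4\varepsilon-AL^*/T.$$

Throughout this section, $\delta=\varepsilon/12$.

### 4.1 Territories

**Lemma 1.** *There is $d_0$, depending only on $\mathcal X,R,\delta$, such that every finite $V\subseteq\mathcal X$ has a random partition into parts of diameter at most $d_0$ with the following property. For each $x\in V$, the expected number of parts meeting the ball of radius $R$ around $x$ is at most $1+\delta$. In the plane, $d_0=O(1/\delta)$.*

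The lemma follows known arguments, which we give in Appendix A. Apply it to the set of occupied sites. A *territory* is a set $\Omega$ that is a part of the partition with probability $w_\Omega>0$. Its *block* $B_\Omega$ consists of the stations within distance $R$ of $\Omega$. For every occupied site $x$ and every station $i$,
$$\sum_{\Omega\ni x}w_\Omega=1,\qquad\sum_{\Omega:\,i\in B_\Omega}w_\Omega\le1+\delta.\tag{2}$$

Put $b=\max\{N\,\mathrm{vol}(d_0+R),\lceil1/\delta\rceil\}$. Every block has at most $b$ stations, and at most $b$ stations lie within distance $R$ of any station. In the plane, $b=O(N\varepsilon^{-2})$.

### 4.2 Single table

A table for a block $B$ is a probability vector $p$ on the patterns $\sigma\subseteq B$. We write $\|p-p'\|$ for total variation distance and $\langle p,f\rangle$ for the mean of $f$ under $p$. Set
$$\hat p(\sigma)=(1-\delta)p(\sigma)+\delta2^{-|B|},\qquad\phi(p,\sigma)=-\ln\hat p(\sigma).$$
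Since $b\ge1/\delta\ge12$, we have $0\le\phi\le b\ln2+\ln b\le b$. The function $\phi$ is convex in $p$, and takes its least value when $p$ is the point mass at $\sigma$.

For a loss function $f$ with values in $\{0,1\}$ and a step $0<\gamma\le\delta$, define
$$(U_{\gamma,f}\,p)(\sigma)=p(\sigma)-\gamma f(\sigma)p(\sigma)+\gamma\langle p,f\rangle\hat p(\sigma).$$
This is a linear variant of the variable-share rule of Herbster and Warmuth [15].

**Lemma 2.** *The vector $p'=U_{\gamma,f}\,p$ is a table, $\|p'-p\|\le\gamma\langle p,f\rangle$, and for every $\sigma$,*
$$\phi(p',\sigma)-\phi(p,\sigma)\le\gamma\left(\frac{f(\sigma)}{1-\delta}-\frac{1-\delta}{1+\delta}\langle p,f\rangle\right).$$

*Proof.* The update removes mass $\gamma\langle p,f\rangle$ and redistributes it, which gives the first two claims. Since $(1-\delta)p\le\hat p$,
$$\frac{\hat p'(\sigma)}{\hat p(\sigma)}\ge1-\gamma f(\sigma)+(1-\delta)\gamma\langle p,f\rangle\ge\bigl(1-\gamma f(\sigma)\bigr)\bigl(1+(1-\delta)\gamma\langle p,f\rangle\bigr).$$
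Now use $-\ln(1-u)\le u/(1-\delta)$ and $\ln(1+u)\ge u/(1+\delta)$ for $0\le u\le\delta$. ∎

Patterns are drawn by correlated sampling [16]. Take independent uniform pairs $(\sigma_k,u_k)\in2^B\times[0,1]$, $k\ge1$. Let $\mathrm{pick}(p)$ be the first $\sigma_k$ with $u_k<p(\sigma_k)$. It has law $p$. The first pair accepted by $p$ or $p'$ is accepted by both with probability $(1-\|p-p'\|)/(1+\|p-p'\|)$. Hence
$$\mathbb P\bigl(\mathrm{pick}(p)\ne\mathrm{pick}(p')\bigr)\le2\|p-p'\|.\tag{3}$$

### 4.3 The policy multi-LRU-Avg

The constants are
$$\eta=\frac{\delta}{4b},\qquad\Theta=\Bigl(1-\frac\varepsilon2\Bigr)K,\qquad A=\frac{25b^3}{\delta^2},\qquad W=bK\bigl(1+\lceil A/\varepsilon\rceil\bigr).$$
We use two losses, one for failing to cover a user and one for occupying a station:
$$f_S(\sigma)=\mathbf 1\{\sigma\cap S=\emptyset\},\qquad g_i(\sigma)=\mathbf 1\{i\in\sigma\}.$$

The seed gives each object its own partition from Lemma 1, and its own sampling sequence for each territory. All these choices are independent.

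Station $i$ has a table $p_i^{j,\Omega}$ for each object $j$ and each territory with $i\in B_\Omega$. Its initial value is the point mass at $\emptyset$. This *default* value needs no storage.

Each station divides time into its own *phases*. A table is *active* if it has taken part in step (a) below during the current phase. Let $z_i^{j,\Omega}$ be the total distance it has moved in steps (a) and (c) of this phase. The station maintains the counter
$$\Lambda_i=\sum_{(j,\Omega)\text{ active}}w_\Omega\bigl(\langle p_i^{j,\Omega},g_i\rangle+2z_i^{j,\Omega}\bigr).\tag{4}$$

On a request $(j,S)$, let $x$ be the site of the first station in $S$. Note that $S\subseteq B_\Omega$ whenever $x\in\Omega$.

- **(a. Averaging)** For each territory $\Omega\ni x$, the tables $p_i^{j,\Omega}$, $i\in S$, are replaced by their mean $\bar p^{\,\Omega}$.

- **(b. Selection)** Let $\Omega$ be the part containing $x$ in the partition of $j$. If $\mathrm{pick}(\bar p^{\,\Omega})$ meets $S$, the request is *sent* to the first station of the intersection, which performs an ordinary LRU update or insertion. Otherwise the request is *bypassed*, and no inventory changes.

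- **(c. Learning)** For each $\Omega\ni x$, every $i\in S$ applies $U_{\delta\eta/|S|,\,f_S}$ to $p_i^{j,\Omega}$.

- **(d. Closure)** A station $i\in S$ closes its phase if $\Lambda_i\ge\Theta$, or if it has covered requests for $W$ distinct objects since its last reset (or since the start). It then applies $U_{\eta,g_i}$ to every active table and begins a new phase. Whenever the second condition holds, it also *resets*, returning all its tables to the default.

Closures turn the memory constraint into a charge on individual objects, an idea related to the reduction in [12].

This is a POQ policy. A station keeps tables for at most $W$ objects. It belongs to a bounded number of blocks, because territories have bounded diameter. This proves the storage claim of Theorem 1.

*Tables, counters and phases do not depend on the seed.* Whether a request for $j$ is sent to a given station therefore depends only on the part of the seed that belongs to $j$.

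### 4.4 Analysis for the network

Fix the requests and the schedule. After the last request, let the schedule empty its caches, and then let every station make a *final* closure. This convention changes none of $C$, $M^*$ and $L^*$. The schedule now makes exactly $2L^*$ loads and evictions in total.

In the following sums, each table carries the weight $w_\Omega$ of its territory.

- $X$ is the sum of $\langle\bar p^{\,\Omega},f_S\rangle$ over requests and territories $\Omega\ni x$. It equals the expected number of bypasses.
- $Y$ is the sum of $\langle p_i^{j,\Omega},g_i\rangle$ over closures and their active tables, evaluated before the update.
- $Y^*$ is the same sum, with each term replaced by the indicator that the schedule holds $j$ at $i$.
- $Z$ is the total distance moved by tables in steps (a) and (c).

Let $I=Y+2Z$, which is the sum of the counters (4) over all closures. Let $\nu$ be the total number of resets.

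**Lemma 3 (cost).** $\mathbb E[C]\le X+I+Te^{-\varepsilon^2K/8}$.

*Proof.* Suppose that $j$ has been sent to $i$ through $\Omega$ in the current phase. Then $\Omega$ belongs to the partition of $j$. Moreover, either $i\in\mathrm{pick}(p_i^{j,\Omega})$ for the present table, or the sample changed during one of the table's moves in this phase. By (3) and a union bound, the expected number of distinct objects sent to $i$ so far in the phase is at most $\Lambda_i$.

Consequently, the requests that send an object to a station for the first time in a phase number at most $I$ in expectation. Bypasses contribute at most $X$.

Any other request, for $j$ and sent to $i$, has zero cost unless at least $K$ other objects were sent to $i$ earlier in the phase. This follows from the LRU rule. The number of such objects is a sum of independent indicators, and it is independent of the seed of $j$. Its mean is below $\Theta$, because $\Lambda_i<\Theta$ between requests. By the Chernoff bound, it reaches $K$ with probability at most
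$$e^{K-\Theta}(\Theta/K)^K\le e^{-\varepsilon^2K/8}.$$
Each request is sent to at most one station, so summing over requests proves the lemma. ∎

The next lemma handles an arbitrary order of communication. It uses no connectivity assumption, in the spirit of Chazelle's bounds on the total motion of averaging systems [17].

**Lemma 4 (movement).** $2Z\le\delta(\delta X+Y)$.

*Proof.* Fix $(j,\Omega)$ and let $\Gamma=\sum_{\{i,k\}\subseteq B_\Omega}\|p_i-p_k\|$, which starts at zero. Consider an averaging step with $|S|\ge2$. For each $k\notin S$, convexity gives $|S|\,\|\bar p-p_k\|\le\sum_{i\in S}\|p_i-p_k\|$. Thus $\Gamma$ falls by at least
$$\sum_{\{i,k\}\subseteq S}\|p_i-p_k\|\ \ge\ \frac1{|S|}\sum_{i,k\in S}\|p_i-p_k\|\ \ge\ \sum_{i\in S}\|p_i-\bar p\|,$$
which is the distance moved in that step. Any other move of length $d$ raises $\Gamma$ by at most $(b-1)d$.

Let $d_U$ be the total length of the moves made by the maps $U$, and $d_R$ that of the resets. The non-negative quantity $\sum_i(1-p_i(\emptyset))$ starts at zero and is unchanged by averaging. A $U$-move raises it by at most its length, and a reset lowers it by exactly its length. Hence $d_R\le d_U$.

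The movement in steps (a) and (c) is therefore at most $2(b-1)d_U+d_U\le2b\,d_U$. By Lemma 2, the weighted sum of $d_U$ over all $(j,\Omega)$ is at most $\eta(\delta X+Y)$. The claim follows from $4b\eta=\delta$. ∎

**Lemma 5 (resets).** $K\nu\le(\varepsilon/A)(M^*+L^*)$.

*Proof.* Consider the period from one reset of $i$, or from the start, up to its next reset. In this period $i$ covers requests for $W$ distinct objects. At its beginning, the schedule holds at most $bK$ objects within distance $R$ of $i$. For each of the other requested objects, the schedule either misses a request covered by $i$ or loads the object within distance $R$ of $i$ during the period.

Each miss or load is counted by at most $b$ stations, and at most once by each. Thus $\nu(W-bK)\le b(M^*+L^*)$, which gives the claim. ∎

Put $\kappa=\bigl(\frac{1+\delta}{1-\delta}\bigr)^2$.

**Lemma 6 (comparison).**
$$(1+\delta)(\delta X+Y)\le\kappa\left(\delta M^*+Y^*+\frac{4b^2L^*+b^2K\nu}{\eta}\right).$$

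*Proof.* Let $\sigma^*_{j,\Omega}$ be the set of stations in $B_\Omega$ at which the schedule currently holds $j$. Define
$$\Phi=\sum_{j,\Omega}w_\Omega\sum_{i\in B_\Omega}\phi\bigl(p_i^{j,\Omega},\sigma^*_{j,\Omega}\bigr),$$
where $j$ runs over the finitely many objects that are requested or loaded. Every term starts at its minimum, so the total change of $\Phi$ is non-negative. We bound each kind of change.

(i) Averaging does not increase $\Phi$, by convexity.

(ii) In step (c), $f_S(\sigma^*_{j,\Omega})$ indicates a miss of the schedule, because $S\subseteq B_\Omega$. By Lemma 2 and (2), learning steps and closure updates together change $\Phi$ by at most
$$\eta\left(\frac{\delta M^*+Y^*}{1-\delta}-\frac{1-\delta}{1+\delta}(\delta X+Y)\right).$$

(iii) A load or eviction of the schedule affects blocks of total weight at most $2$. In each block it changes at most $b$ terms, by at most $b$ each. These events contribute at most $4b^2L^*$.

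(iv) A reset does not increase a term with $\sigma^*_{j,\Omega}=\emptyset$. Each block has at most $bH$ objects with a non-empty pattern. One reset thus contributes at most $(1+\delta)b^2H\le b^2K$.

Add (i)–(iv), use that the total is non-negative, and multiply by $(1+\delta)^2/((1-\delta)\eta)$. ∎

*Proof of Theorem 1.* A closure contributes at most $(1+\delta)H\le K$ to $Y^*$, and a final closure contributes nothing. At most $I/\Theta$ closures have $\Lambda_i\ge\Theta$. Therefore
$$Y^*\le(1+\delta)\frac H\Theta\,I+K\nu.$$
We have $H/\Theta\le1-\varepsilon/2=1-6\delta\le\bigl(\frac{1-\delta}{1+\delta}\bigr)^3$, and so $\kappa(1+\delta)H/\Theta\le1-\delta$.

Lemma 4 gives $\delta X+I\le(1+\delta)(\delta X+Y)$. Combining this with Lemma 6,
$$\delta X+I\le\kappa\delta M^*+(1-\delta)I+\kappa\,\frac{b^3}{\delta}(16L^*+5K\nu).$$
Subtract $(1-\delta)I$ and divide by $\delta$. Since $\kappa\le(1-4\delta)^{-1}\le1+\varepsilon/2\le3/2$,
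$$X+I\le\Bigl(1+\frac\varepsilon2\Bigr)M^*+\frac{24}{25}AL^*+\frac3{10}AK\nu.$$
By Lemma 5 and $A\ge25$, the right side is at most $(1+\varepsilon)M^*+AL^*$. Lemma 3 now gives (1). ∎

*Proof of Corollary 1.* Arrange each cache of the schedule as $K$ slots, with an object staying in its slot until eviction. Keep a uniformly random set of $H=\lfloor(1-\varepsilon)K\rfloor\ge(1-2\varepsilon)K$ slots. Loads do not increase, and each hit survives with probability at least $1-2\varepsilon$. Some choice of slots thus has at most $M^*+2\varepsilon(T-M^*)$ misses. Applying (1) to it gives
$$\mathbb E[M]\le M^*+3\varepsilon T+AL^*+Te^{-\varepsilon^2K/8},$$
and the last term is at most $\varepsilon T$. ∎

## 5. Limits and Comparison

In this section every covering set has at most $m\ge2$ stations. For $H\le K\le mH$, put
$$\alpha=1-\Bigl(1-\frac K{mH}\Bigr)^m.$$
This is the hit probability of a user who sees $m$ stations, each holding an independent uniform set of $K$ objects out of $mH$.

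### 5.1 Spaces that are not ULA

**Theorem 2.** *Suppose that $\mathcal X$ is not ULA, and fix $m\ge2$ and $\theta\in(0,1)$. There is a range $R$ such that, for every $A>0$, some network of range $R$ and density $m$ has the following property. For all $1\le H\le K\le mH$ and every POQ policy with memory $K$, there are a request sequence with coverage number $m$ and a static placement with memory $H$ such that*
$$P^*_{hit}=1,\qquad P_{hit}\le\alpha+\theta-AL^*/T.$$
*No limit is placed on the policy's metadata or computation.*

We construct two kinds of traffic that no station can tell apart. One admits a perfect placement, and the other makes every placement poor. This is the indistinguishability method of distributed computing [18]. Finding sparse graphs of large girth inside locally expanding ones is an idea that appears in Kun [19].

*Proof.* **Step 1: a walk that rarely returns.** As $\mathcal X$ is not ULA, there are $r,h>0$ with the following property. For every $s$, there is a non-empty finite $V$ in which every non-empty set $V'$ of at most $s$ sites has more than $h|V'|$ outgoing edges in $G_r(V)$.

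Let $n=|V|$ and $\Delta=\mathrm{vol}(r)$, and let $\mathcal L$ be the Laplacian of $G_r(V)$. The matrix $Q_0=\mathrm{Id}-\mathcal L/(2\Delta)$ is symmetric, stochastic and positive semidefinite. If $f$ is supported on at most $s$ sites, then integration over the level sets of $f^2$ and Cauchy–Schwarz give
$$h\|f\|_2^2\le\sum_{\text{edges }uv}|f(u)^2-f(v)^2|\le\sqrt{\langle f,\mathcal Lf\rangle}\,\sqrt{2\Delta}\,\|f\|_2.$$
Principal submatrices of $Q_0$ of order at most $s$ therefore have norm at most $\lambda=1-h^2/(4\Delta^2)<1$. A walk of $k$ steps from a given site stays in a set of at most $\Delta^k$ sites. Hence
$$Q_0^k(v,v)\le\lambda^k\qquad\text{whenever }\Delta^k\le s.\tag{5}$$

Put $\vartheta=\theta/4$. Choose positive integers $\chi$ and then $q$ with
$$2\vartheta^2\chi\ge m+\ln(2/\vartheta),\qquad\chi m^2\lambda^{2q}\le\vartheta/8,$$
and let $R=2qr$. These choices do not depend on $A$. Next take $\tau=\lceil2A\,\mathrm{vol}(R)/\vartheta\rceil$ and $s=\Delta^{4q\tau}$. Fix the corresponding $V$, and set $Q=Q_0^q$.

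**Step 2: the network.** Place stations $(v,z)$, $z\in\mathbb Z_m$, at each $v\in V$. For each $u\in V$, create $\chi$ *groups* with centre $u$. A group $e$ has $m$ *slots* $k\in\mathbb Z_m$. Independently for all slots, draw a site $v(e,k)$ from $Q(u,\cdot)$ and a uniform label $a(e,k)\in\mathbb Z_m$. Define
$$S_{e,z}=\bigl\{\bigl(v(e,k),\,z+a(e,k)\bigr):k\in\mathbb Z_m\bigr\},\qquad z\in\mathbb Z_m.$$
These are covering sets of range $R$.

Consider the bipartite multigraph of groups and sites, with one edge for each slot. By (5), for $1\le k\le2\tau$ its expected number of cycles of length $2k$ is at most
$$(\chi m^2)^k\operatorname{tr}Q^{2k}\le n(\vartheta/8)^k.$$
With probability at least $3/4$, it thus has at most $\vartheta n$ cycles of length at most $4\tau$.

For a set $D$ of stations, let $\psi_e(D)$ be the fraction of $z$ with $S_{e,z}\subseteq D$. Let $y(v)$ be the fraction of the stations at $v$ that lie in $D$. The variables $\psi_e(D)\in[0,1]$ are independent, with mean $(Qy)(u)^m$ for a group centred at $u$. By Jensen's inequality, the average of these means is at least $(|D|/mn)^m$.

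By Hoeffding's inequality and a union bound, the average of $\psi_e(D)$ is at least $(|D|/mn)^m-\vartheta$ for all $D$ simultaneously, except with probability
$$2^{mn}e^{-2\vartheta^2\chi n}\le\vartheta/2.$$
By Markov's inequality, with probability at least $1/2$ over the sites, the conditional failure probability over the labels is at most $\vartheta$.

Fix sites that satisfy both this bound and the cycle bound. Delete one group from every cycle of length at most $4\tau$, and let $\mathcal E$ be the set of remaining groups. Then $|\mathcal E|\ge\chi n/2$, and every remaining group has $m$ distinct sites. With probability at least $1-\vartheta$ over uniform labels,
$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\psi_e(D)\ge\Bigl(\frac{|D|}{mn}\Bigr)^m-2\vartheta\qquad\text{for all }D.\tag{6}$$

**Step 3: the traffic.** Groups that share a site have centres within distance $R$. We can therefore colour $\mathcal E$ with $\chi'=\chi\,\mathrm{vol}(R)$ colours so that groups of the same colour share no site.

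Take $F=mH$ objects and run $\tau$ rounds. Each round draws an independent uniform colour. For every group $e$ of that colour and every $z$, it requests all $F$ objects once with covering set $S_{e,z}$, in a fixed order. The covering sets used in one round are pairwise disjoint, and
$$\mathbb E[T]=\tau|\mathcal E|mF/\chi'.$$

At the start of a round, let $D_j$ be the set of stations without object $j$. These sets do not depend on the colour about to be drawn. Their average density is at least $1-K/F$. A request $(j,S_{e,z})$ with $S_{e,z}\subseteq D_j$ must miss, because no earlier request of the round can insert $j$ there. By (6) and convexity, uniform labels therefore give
$$\mathbb E[M]\ge(1-\alpha-3\vartheta)\,\mathbb E[T].\tag{7}$$

**Step 4: a hidden perfect placement.** Now draw independent uniform $\pi_v,\pi_e\in\mathbb Z_m$ for all sites and groups, and use the labels
$$a(e,k)=\pi_{v(e,k)}+\pi_e+k.\tag{8}$$
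Split the objects into classes $\mathcal F_z$, $z\in\mathbb Z_m$, of size $H$. Let station $(v,z)$ store $\mathcal F_{z-\pi_v}$. The stations of $S_{e,z}$ then store the classes $\mathcal F_{z+\pi_e+k}$, $k\in\mathbb Z_m$, which make up the whole catalogue. This placement has $M^*=0$ and $L^*=nF$.

Fix the colours and the policy's seed. By induction on the round, the misses at group $e$ in round $t$ depend only on the labels of groups within distance $2t-2$ of $e$ in the bipartite graph. The slots of these groups form a connected graph of radius at most $2\tau-1$. It is a tree, since otherwise it would contain a cycle of length less than $4\tau$.

On a tree, the labels (8) are independent and uniform: when the tree is explored from its root, each new slot involves a new uniform variable. The expected number of misses at each group and round is thus the same as with uniform labels. So (7) also holds for the labels (8), and
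$$\mathbb E\bigl[M-(1-\alpha-\theta)T\bigr]\ge\vartheta\,\mathbb E[T]\ge\frac{\vartheta\tau\,nF}{2\,\mathrm{vol}(R)}\ge AL^*.$$
Some realisation of the colours and labels satisfies this inequality with the expectation taken over the seed alone. That realisation has $T>0$, and division by $T$ completes the proof. ∎

### 5.2 A matching policy and the dichotomy

The bound of Theorem 2 is approached by a simpler policy, *multi-LRU-Ind*, which keeps one real number per station and object. It is defined and analysed in Appendix B.

**Theorem 3.** *Let $0<\varepsilon\le1/4$, $H\le K\le mH$ and $K\ge8\varepsilon^{-2}\ln(1/\varepsilon)$. In every network, for every request sequence with coverage number at most $m$ and every schedule with memory $H$, multi-LRU-Ind satisfies*
$$P_{hit}\ge\alpha P^*_{hit}-4\varepsilon-36m^3\varepsilon^{-3}L^*/T.$$

Call a fraction $\beta$ *achievable* for $(\mathcal X,m)$ if for all $R,N,\varepsilon$ there are $A$ and $K_0$ with the following property. In every network of range $R$ and density $N$, and for every $K\ge K_0$, some POQ policy satisfies
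$$P_{hit}\ge\beta P^*_{hit}-\varepsilon-AL^*/T$$
for all sequences with coverage number at most $m$ and all schedules with the same memory $K$. Corollary 1, together with Theorems 2 and 3 for $H=K$, gives the following.

**Corollary 2.** *For every $m\ge2$, the largest achievable fraction in $[0,1]$ is $1$ if $\mathcal X$ is ULA, and $1-(1-1/m)^m$ otherwise.*

### 5.3 Comparison of policies

(i) *Stationary traffic.* A static placement on $n$ stations has $L^*\le nK$. Under the conditions of Corollary 1, multi-LRU-Avg is therefore within $5\varepsilon$ of the best static placement once $T/n\ge AK/\varepsilon$. Taking expectations covers the Independent Reference Model, with any popularity law and any spatial distribution of users.

(ii) *Traffic with locality.* The same policy competes with schedules that follow changes of popularity in time and space. The margin remains $5\varepsilon$ as long as the schedule makes at most $\varepsilon T/A$ loads.

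(iii) *The original variations.* Let all users appear at one point covered by $m\ge2$ stations, and let them request $mK$ objects cyclically. A static placement serves every request. Both multi-LRU-All and multi-LRU-One with closest-station insertion miss every request. Neither guarantees a positive fraction, even in the plane.

(iv) *Complexity.* A table has up to $2^b$ entries, with $b=O(N\varepsilon^{-2})$ in the plane, and tables pass through the user at each request. This overhead does not grow with $K$, the catalogue or the network, but it is far too large for practical use. We have not optimised the exponents in $A$.

## 6. Conclusions

For large caches in planar networks of bounded range and density, coordination through users is enough to approach the centralised hit probability. The caches can remain ordinary LRU lists, and one selection rule serves every request sequence that is independent of its seed. Uniform local amenability is exactly the condition under which this is possible at all ranges and densities with constants independent of the network size. Without it, the optimal guarantee falls to that of independent placement.

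Two questions remain open. One is whether much smaller tables suffice. The other is whether the term $Te^{-\varepsilon^2K/8}$ can be removed from (1), since it makes the bound uninformative for small caches.

## References

[1] A. Giovanidis and A. Avranas. Spatial multi-LRU caching for wireless networks with coverage overlaps. arXiv:1602.07623, 2016. Extended version: arXiv:1612.04363.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch and G. Caire. FemtoCaching: Wireless content delivery through distributed caching helpers. *IEEE Trans. Inf. Theory*, 2013.

[3] J. Pintér and R. Stangl. Homogeneous network caching is fixed-parameter tractable parameterized by the number of caches. arXiv:2604.17546, 2026.

[4] A. Chattopadhyay, B. Błaszczyszyn and H. P. Keeler. Gibbsian on-line distributed content caching strategy for cellular networks. *IEEE Trans. Wireless Commun.*, 2018.

[5] E. Leonardi and G. Neglia. Implicit coordination of caches in small cell networks under unknown popularity profiles. arXiv:1804.01895, 2018.

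[6] G. Neglia, E. Leonardi, G. Ricardo and T. Spyropoulos. A Swiss army knife for dynamic caching in small cell networks. arXiv:1912.10149.

[7] G. S. Paschos, A. Destounis and G. Iosifidis. Online convex optimization for caching networks. arXiv:2001.06351, 2020.

[8] D. Paria and A. Sinha. LeadCache: Regret-optimal caching in networks. *NeurIPS*, 2021.

[9] Y. Li, T. Si Salem, G. Neglia and S. Ioannidis. Online caching networks with adversarial guarantees. *Proc. ACM Meas. Anal. Comput. Syst.*, 2021.

[10] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 1985.

[11] A. Blum, C. Burch and A. Kalai. Finely-competitive paging. *FOCS*, 1999.

[12] B. Awerbuch, Y. Bartal and A. Fiat. Distributed paging for general networks. *J. Algorithms*, 1998.

[13] S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies. arXiv:2304.01889, 2023.

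[14] J. Brodzki, G. A. Niblo, J. Špakula, R. Willett and N. Wright. Uniform local amenability. *J. Noncommut. Geom.*, 2013.

[15] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[16] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[17] B. Chazelle. The total s-energy of a multiagent system. *SIAM J. Control Optim.*, 2011.

[18] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[19] G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. Preprint, 2013.

[20] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

[21] G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.*, 2021.

[22] M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 1994.

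## Appendix A. Territories: proof of Lemma 1

**1) The plane.** We use the shifting method of Hochbaum and Maass [20]. Let $\ell=\lceil6/\delta\rceil$. Partition $\mathbb Z^2$ into $\ell\times\ell$ squares, shifted by $(u,u)$ with $u$ uniform in $\{0,\dots,\ell-1\}$. Let $\xi_1,\xi_2$ indicate that a given ball of radius $1$ is cut in the first and in the second coordinate. Each has mean $2/\ell$. The ball meets $(1+\xi_1)(1+\xi_2)\le1+2\xi_1+\xi_2$ squares, and the mean of this bound is at most $1+\delta$.

**2) General ULA spaces.** The argument follows Elek [21]. Put $\Delta=\mathrm{vol}(R)$, $\zeta=\delta/(2\Delta)$ and $k=\lceil3\Delta/\zeta\rceil$. Take $s$ from the definition of ULA, with $r=R$ and $h=\zeta/(3k^k)$. Call $V_0\subseteq V$ a *separator* if every component of $G_R(V\setminus V_0)$ has at most $s$ sites.

We claim that for all positive weights $\mu$ on $V$ with total $1$, some separator has weight at most $\zeta$. Give site $x$ the level $\lfloor\log_k\mu(x)\rfloor$, and delete three sets.

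First, delete each site that has a neighbour at least two levels higher. Its weight is less than $1/k$ times that of this neighbour. The total weight deleted is thus at most $\Delta/k\le\zeta/3$.

Second, delete the lightest of the $k$ residue classes of levels modulo $k$. This costs at most $1/k\le\zeta/3$. Levels now differ by at most one along each edge, so the weights within a component differ by a factor of at most $k^k$.

Third, take each remaining component $V_1$ and repeatedly split off a set given by the ULA property, applied to what is left. This divides $V_1$ into sets of size at most $s$ and cuts at most $h|V_1|$ edges. Delete one endpoint of each cut edge. The cost is at most $hk^k\mu(V_1)=\zeta\mu(V_1)/3$. This proves the claim.

The claim extends to non-negative weights by continuity. By the minimax theorem, there is a random separator with $\mathbb P(x\in V_0)\le\zeta$ for every $x$. Partition $V$ into the singletons of $V_0$ and the components of the rest. Each part has diameter at most $d_0=sR$.

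If $x\notin V_0$, the number of parts meeting its $R$-ball is at most one plus the number of deleted sites in the ball. If $x\in V_0$, it is at most $\Delta$. The expectation is therefore at most $1+2\Delta\zeta=1+\delta$. ∎

## Appendix B. multi-LRU-Ind: proof of Theorem 3

The policy combines online gradient steps, as in [7], with independent rounding [22] and the phases of Sec. 4. Set
$$c=(1-2\varepsilon)K/H,\qquad\gamma=\frac{\varepsilon^3}{36m^3},\qquad\eta=\frac{\varepsilon^2}{6m^2},$$
so that $1/2\le c\le m$. Station $i$ keeps a number $y_{ij}\in[0,1]$ for each object $j$, initially zero. The seed consists of independent uniform $u_{ij}\in[0,1]$. A request $(j,S)$ is handled as follows.

- **(a. Selection)** It is sent to the first $i\in S$ with $u_{ij}<cy_{ij}$, which performs an LRU action. If there is no such station, it is bypassed.

- **(b. Learning)** Let $\xi=\min\{1,\sum_{i\in S}y_{ij}\}$. If $\xi<1$, every $y_{ij}$, $i\in S$, is increased by $\gamma$ and truncated at $1$.

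- **(c. Closure)** For $i\in S$, let $\Lambda_i$ be the sum of $y_{ij'}$ over the objects $j'$ for which $i$ has covered a request in its current phase. If $\Lambda_i\ge(1+\varepsilon)H$, these numbers are decreased by $\eta$ and truncated at $0$, and a new phase begins.

Use the convention of Sec. 4.4 after the last request. Let $Y$ be the sum of the counters over all closures, and put $\alpha'=1-(1-c/m)^m$.

By the arithmetic–geometric mean inequality and concavity in $\xi$, request $t$ is sent to some station with probability at least
$$1-(1-c\xi_t/m)^m\ge\alpha'\xi_t.$$
Within a phase the numbers $y_{ij}$ only increase. The expected number of distinct objects sent to $i$ is thus at most $c\Lambda_i$, which is below $(1-\varepsilon)K$ between requests. The LRU and Chernoff arguments of Lemma 3, with the assumption on $K$, give
$$T-\mathbb E[C]\ge\alpha'\sum_t\xi_t-cY-\varepsilon T.\tag{9}$$

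Let $y^*_{ij}$ indicate that the schedule holds $j$ at $i$, and let $h_t^*$ indicate that it hits request $t$. Consider $\Phi=\frac12\sum_{i,j}(y_{ij}-y^*_{ij})^2$, which starts at zero. Truncation never increases it. The other changes are bounded as follows.

(i) Each load or eviction adds at most $1/2$, giving $L^*$ in total.

(ii) Step (b) adds at most $\gamma(\xi_t-h^*_t)+m\gamma^2/2$. This also holds when $\xi_t=1$, since nothing then changes.

(iii) At a non-final closure, the schedule holds at most $H\le\Lambda_i/(1+\varepsilon)$ of the objects involved. At a final closure it holds none. The change is therefore at most $-\eta\varepsilon\Lambda_i/2$, plus $\eta^2/2$ for each object involved. Over all closures, at most $mT$ objects are involved, counted with multiplicity.

Since $\Phi\ge0$ and $\gamma\le\eta$,
$$0\le L^*+\gamma\Bigl(\sum_t\xi_t-(T-M^*)\Bigr)-\frac{\eta\varepsilon}2Y+m\eta^2T.$$
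With our constants, this reads
$$\sum_t\xi_t\ge T-M^*+3mY-\varepsilon T-L^*/\gamma.$$
Substitute into (9). The terms in $Y$ can be dropped, because $\alpha'\ge1-e^{-1/2}>1/3$ and $c\le m$. Concavity gives $\alpha'\ge(1-2\varepsilon)\alpha$. Therefore
$$T-\mathbb E[M]\ge T-\mathbb E[C]\ge\alpha(T-M^*)-4\varepsilon T-L^*/\gamma,$$
which is Theorem 3. ∎
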